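\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\par}

\begin{document}

\title[Exponentially many steps of replica symmetry breaking]{Exponentially many steps of replica symmetry breaking\\ in multi-species spherical $3$-spin glasses}
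\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct pure $3$-spin glasses on products of $O(n)$ spheres of equal dimensions, without external field, whose Parisi measure has exactly $1,2,\ldots,2^n$ steps of replica symmetry breaking along a decreasing sequence of temperatures. Their limit free energy fails to be analytic at $2^n-1$ temperatures or more. Exponentially many steps and phase transitions also occur for some cubic covariance functions arbitrarily close to a balanced one. The degree three cannot be lowered.
\end{abstract}

\maketitle

\section{Introduction}

We show that the optimizer in the formula for the free energy of a multi-species spherical spin glass can have a number of steps that is exponential in the number of species, even when the Hamiltonian is a trilinear form. Our models have $d$ species with $N$ coordinates each, and no external field. A configuration is a tuple $\sigma=(\sigma^1,\ldots,\sigma^d)$ of points of the sphere of radius $\sqrt N$ in $\R^N$, and $P_N$ denotes the uniform probability measure on configurations. By a \emph{covariance function}, we mean a polynomial $\xi$ on $\R^d$ with nonnegative coefficients and no term of degree $0$ or $1$. Given such a function, let $H_N$ be the centered Gaussian field such that
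\begin{equation*}
\E[H_N(\sigma)H_N(\tilde\sigma)]=N\xi\Big(\frac{\sigma^1\cdot\tilde\sigma^1}{N},\ldots,\frac{\sigma^d\cdot\tilde\sigma^d}{N}\Big).
\end{equation*}
The limit free energy at inverse temperature $\sqrt t>0$ is
\begin{equation}\label{e.F}
F_\xi(t):=\lim_{N\to\infty}\frac1N\E\log\int\exp\big(\sqrt t\,H_N(\sigma)\big)\,P_N(\d\sigma).
\end{equation}

Chen and Mourrat \cite[Theorem~1.1]{CM} proved that this limit exists and is given by a Hopf formula, whether or not $\xi$ is convex. Chen, Issa and Mourrat \cite[Theorem~2.3]{CIM} then showed that this is the Crisanti--Sommers formula, which was known for convex models \cite{CS,Tal,BS}. We use it in the following form. A probability measure on $\R^d$ is \emph{monotone} if it is the image of the uniform measure on $[0,1)$ by a path with nondecreasing coordinates. There is exactly one monotone measure with given marginals. Let $\cM_d$ be the set of monotone probability measures with compact support in $[0,1)^d$. For $\mu\in\cM_d$, and with $\one:=(1,\ldots,1)$, we set
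\begin{gather}
D_{\mu,s}(r):=1-r-\int(x_s-r)_+\,\mu(\d x),\qquad r\in[0,1),\quad 1\le s\le d,\label{e.D}\\
\cC_\xi(\mu):=\xi(\one)-\int\xi\,\d\mu+\sum_{s=1}^d\int_0^1\Big(\frac1{D_{\mu,s}(r)}-\frac1{1-r}\Big)\d r.\label{e.C}
\end{gather}
The two results just quoted state that, for every covariance function $\xi$ and every $t>0$,
\begin{equation}\label{e.CS}
2F_\xi(t)=\inf_{\mu\in\cM_d}\cC_{t\xi}(\mu).
\end{equation}
(In the notation of \cite{CIM}, take the covariance function $x\mapsto\xi(dx)/d$ and the time $t/2$, and let $\mu$ be the image of $\zeta$ by $\Phi$.) This is the only result on spin glasses that our proofs require. We say that $\xi$ is \emph{$k$-RSB at $t$} if the infimum in \eqref{e.CS} is attained at a unique measure, called the Parisi measure, and if the support of this measure has exactly $k+1$ points. A \emph{phase transition} is a point at which $F_\xi$ is not real-analytic.

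We call $\xi$ \emph{trilinear} if the species can be split into three groups so that
\begin{equation*}
\xi(x,x',x'')=\sum_{a,b,c}T_{abc}\,x_ax'_bx''_c.
\end{equation*}
The Hamiltonian is then the trilinear form of a tensor of order three, whose entries are independent centered Gaussian variables with variances that are constant on blocks. A nonzero trilinear $\xi$ is never convex on $\R_+^d$. The main result of the paper is the following.

\begin{theorem}\label{t.main}
Let $n\ge2$ and $m:=2^n-1$. There exist a trilinear covariance function $\xi$, with $30n+9$ species and $O(n)$ nonzero coefficients, and numbers $0<t_0<\cdots<t_m$ such that
\begin{enumerate}
\item for every $k\in\{0,\ldots,m\}$, the function $\xi$ is $(k+1)$-RSB at every $t$ in a neighborhood of $t_k$;
\item each of the $m$ intervals $(t_{k-1},t_k)$ contains a phase transition.
\end{enumerate}
\end{theorem}

In view of the correspondence between optimizers in \cite[Corollary~2.9]{CIM}, the optimal path in the Hopf formula of \cite{CM} takes $2^n+1$ distinct values at the last of these temperatures. Thus no bound on the number of steps that is subexponential in the number of species, or in the number of monomials, can hold in degree three. In degree two, the Parisi measure is always a Dirac mass, see Remark~\ref{r.quadratic}.

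The second result of \cite{CM} concerns the balanced models introduced in \cite{BS2}. For species of equal sizes, $\xi$ is balanced in the sense of \cite{CM} if $\xi(x)\le\frac1d\sum_s\xi(x_s\one)$ on $[0,1]^d$. Its free energy per spin is then that of a one-species model of the same degree \cite[Corollary~7.3]{CM}. In degree three, a one-species model has at most one step of replica symmetry breaking \cite[Theorem~1.3]{JT}. The next theorem shows that exponentially many steps appear in every neighborhood of the balanced function $\sum_s(x_s^2/2+x_s^3/3)$.

\begin{theorem}\label{t.cubic}
Let $n\ge2$, $m:=2^n-1$ and $d:=10n+2$. There exist homogeneous polynomials $P_2$ and $P_3$ on $\R^d$, of degrees two and three, such that for every sufficiently small $\eps>0$,
\begin{equation}\label{e.xi.eps}
\xi_\eps(x):=\sum_{s=1}^d\Big(\frac{x_s^2}2+\frac{x_s^3}3\Big)+\eps^2P_2(x)+\eps P_3(x)
\end{equation}
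is a covariance function, and there are $0<t_0<\cdots<t_m$ such that
\begin{enumerate}
\item for every $k\in\{0,\ldots,m\}$, the function $\xi_\eps$ is $k$-RSB at every $t$ in a neighborhood of $t_k$, and each marginal of the Parisi measure has exactly $k+1$ atoms;
\item each of the $m$ intervals $(t_{k-1},t_k)$ contains a phase transition.
\end{enumerate}
\end{theorem}

For small $\eps$, the function $\xi_\eps$ is convex on $[0,1]^d$, so the phenomenon is not caused by a lack of convexity. In both theorems, the coefficients are chosen through successive limits that we do not quantify, and the $t_k$ are very close to one another. We do not prove any upper bound on the number of steps, and we do not know whether it can grow faster than exponentially.

In earlier constructions, the number of steps is at most proportional to the size of the description of the model. For one spherical species, Talagrand \cite{Tal00} built models in which the overlap charges arbitrarily many separated regions. At zero temperature, exact examples with two and three steps are due to Auffinger and Zeng \cite{AZ} and to Zhou \cite{Zhou}. For $\pm1$ spins, Aronow and Lopatto \cite{AL} recently obtained every finite number of steps, by adding one monomial of much higher degree for each new step. For one spherical species, there are also linear upper bounds. The rule of signs of Jagannath and Tobasco \cite[Corollary~1.5]{JT} allows only $O(p)$ atoms in degree $p$, and at zero temperature, a model with $j$ monomials has at most $j+1$ isolated points in the support of its Parisi measure \cite{Zhou}. With several species, a linear number of steps can be produced by juxtaposing independent models. As pointed out in \cite{CM}, the non-convex spherical models that had been solved before that work, such as the monomials treated by Subag \cite{Sub}, need no more than one step. We are not aware of an earlier family of spherical models of bounded degree with a finite number of steps growing faster than linearly in the number of species.

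The proof starts from an expansion of the model \eqref{e.xi.eps} near $t=1$. When the overlaps, and the masses of the nonzero atoms, are of order $\eps$, the problem \eqref{e.CS} reduces to a quadratic problem for a measure on $\R_+^d$ in the potential
\begin{equation}\label{e.W}
W(u)=\frac14\sum_{s=1}^du_s^4-P_2(u)-P_3(u).
\end{equation}
In one variable, and with a potential of arbitrary degree, we can confine the measure near the $2^n$ zeros of a Chebyshev polynomial and solve this reduced problem explicitly. The Chebyshev polynomial is computed by $n$ squarings, and we use the other species to carry out this computation. Each operation $u_s=Q(u_1,\ldots,u_{s-1})$ is enforced by a large multiple of $(u_s-Q)^2$, as in Nesterov's Chebyshev--Rosenbrock function, see \cite{GO}.

The main obstacle is that such a penalty is not of the form \eqref{e.W}. A monomial involving two distinct species must enter $W$ with a nonpositive coefficient, since it comes from a variance, and the only quartic terms are the $u_s^4$ supplied by the entropy of the spheres. To handle the term $-2u_sQ$, we store each quantity as a difference of two polynomials with nonnegative coefficients, a standard device in algebraic complexity \cite{Val}. To handle the term $Q^2$, whose mixed coefficients then have the wrong sign, we store five linear combinations of these two polynomials together with their squares. This lets us rewrite $Q^2$ as a sum of functions of one species each.

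\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{s.criterion} recalls the optimality criterion, and introduces the reduced problem and the notion of staircase, which is the structure that we carry through the successive perturbations. Section~\ref{s.one} builds a staircase for a potential of high degree in one variable. Section~\ref{s.degree} trades this degree for $O(n)$ variables. Theorem~\ref{t.cubic} is proved in Section~\ref{s.cubic}, and Theorem~\ref{t.main} in Section~\ref{s.main}.

\section{Optimality criterion and staircases}\label{s.criterion}

In this section, we reduce the conclusions of Theorem~\ref{t.cubic} to properties of a finite system of equations, and we record the two tools used to perturb this system.

\subsection{The first variation}

We call \emph{admissible} the elements of $\cM_d$, as well as the signed measures $\mu$ of total mass one, with finite support in $[0,1)^d$, for which the functions $D_{\mu,s}$ in \eqref{e.D} are positive on $[0,1)$. For such $\mu$, we define $\cC_\xi(\mu)$ by \eqref{e.C}, and we set
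\begin{equation*}
G_{\xi,\mu}(x):=\sum_{s=1}^d\int_0^{x_s}\frac{x_s-r}{D_{\mu,s}(r)^2}\,\d r-\xi(x),\qquad x\in[0,1)^d.
\end{equation*}
This function and its gradient vanish at the origin. If $\mu$ is a probability measure, then $D_{\mu,s}$ is nonincreasing and $0<D_{\mu,s}(r)\le1-r$, so that
\begin{equation}\label{e.G.lower}
G_{\xi,\mu}(x)\ge\sum_{s=1}^d\sum_{j\ge2}\frac{x_s^j}{j}-\xi(x).
\end{equation}
The right side tends to infinity as $\max_sx_s\to1$.

For one species, the next criterion is due to Talagrand \cite[Proposition~2.1]{Tal}; see also \cite{JT}, and \cite{CIM} for the underlying convexity with several species.

\begin{lemma}[Optimality criterion]\label{l.criterion}
For all admissible $\mu$ and $\nu$,
\begin{equation}\label{e.identity}
\cC_\xi(\nu)-\cC_\xi(\mu)=\int G_{\xi,\mu}\,\d(\nu-\mu)+\sum_{s=1}^d\int_0^1\frac{(D_{\nu,s}-D_{\mu,s})^2}{D_{\mu,s}^2\,D_{\nu,s}}.
\end{equation}
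If $\mu\in\cM_d$ and every point of its support minimizes $G_{\xi,\mu}$ over $[0,1)^d$, then $\mu$ is the unique minimizer of $\cC_\xi$ over $\cM_d$.
\end{lemma}

\begin{proof}
We have
\begin{equation*}
\frac1{D_{\nu,s}}-\frac1{D_{\mu,s}}=\frac{D_{\mu,s}-D_{\nu,s}}{D_{\mu,s}^2}+\frac{(D_{\nu,s}-D_{\mu,s})^2}{D_{\mu,s}^2D_{\nu,s}},
\end{equation*}
and $(D_{\mu,s}-D_{\nu,s})(r)=\int(x_s-r)_+\,\d(\nu-\mu)$. Integrating in $r$ gives \eqref{e.identity}. Under the assumption on $\mu$, both terms on the right side of \eqref{e.identity} are nonnegative for $\nu\in\cM_d$. The second one vanishes only if $\nu$ and $\mu$ have the same marginals, that is, only if $\nu=\mu$.
\end{proof}

\begin{remark}[Degree two]\label{r.quadratic}
For completeness, we check that a quadratic model is $0$-RSB at every $t$. Write $t\xi(x)=\frac12x\cdot Ax$, with $A$ symmetric. For $\delta\in(0,1]$, Brouwer's theorem gives $q\in(0,1)^d$ with $q_s/(1-q_s)^2=(Aq)_s+\delta$ for every $s$. The symmetric matrix $B:=\operatorname{diag}((1-q_s)^{-2})-A$ has nonpositive off-diagonal entries and satisfies $Bq=\delta\one$. Hence $(q_sB_{ss'}q_{s'})$ is diagonally dominant, and $B$ is positive definite. The coordinates of $q$ stay away from $1$ as $\delta\to0$. Along a subsequence, we get $q\in[0,1)^d$ with $Bq=0$ and $B$ positive semidefinite. The function $G_{t\xi,\delta_q}$ has gradient $Bq=0$ at $q$, and its Hessian is at least $B$ everywhere. Lemma~\ref{l.criterion} therefore applies to $\delta_q$.
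\end{remark}

\subsection{Contact equations}

For $k\ge0$, let $\Theta_k$ be the open set of all $\theta=(w_i,v^i)_{1\le i\le k}\in(\R\times\R^d)^k$ such that
\begin{equation*}
0<v^1_s<\cdots<v^k_s\qquad\text{for every }s.
\end{equation*}
The weights $w_i$ may have either sign, and $\Theta_0$ is a single point. We consider two kinds of problems. Each consists of a domain $X$, a function $\Gamma$ on $X$, and an energy $\cE$, the last two depending on $\theta$ and on a time parameter.

\subsubsection*{The Crisanti--Sommers problem of $\xi$}
Let $\mu_\theta:=\delta_0+\sum_iw_i(\delta_{v^i}-\delta_0)$. On the open subset of $\Theta_k$ where $\mu_\theta$ is admissible, and for $t>0$, we set
\begin{equation*}
X:=[0,1)^d,\qquad\Gamma(x;\theta,t):=G_{t\xi,\mu_\theta}(x),\qquad\cE(\theta,t):=\cC_{t\xi}(\mu_\theta).
\end{equation*}
Using the formula $D_{\mu_\theta,s}(r)=1-r-\sum_iw_i(v^i_s-r)_+$ for slightly negative $r$ as well, we view $\Gamma$ as a $C^2$ function on a neighborhood of $X$.

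\subsubsection*{The reduced problem of $(W,a)$}
Let $W$ be a polynomial on $\R^d$ with $W(0)=0$ and $\nabla W(0)=0$, and let $a\in\R_+^d$. For $u\in\R$ and $v\ge0$, we define the $C^2$ kernel
\begin{equation}\label{e.K}
K(u,v):=\int_0^u(u-r)(v-r)_+\,\d r=\frac{u^2v}2-\frac{u^3}6+\frac{(u-v)_+^3}6.
\end{equation}
It is homogeneous of degree three. For $u,v\ge0$, it is the scalar product of $(u-\cdot)_+$ and $(v-\cdot)_+$ in $L^2(\R_+)$. In particular, it is nonnegative there, and its matrix at distinct positive points is positive definite. For $\tau\in\R$, we write $W_\tau(u):=W(u)-\tau\sum_sa_s^2u_s^2$, and we set $X:=\R_+^d$ and
\begin{align*}
\Gamma(u;\theta,\tau)&:=W_\tau(u)+2\sum_{s=1}^da_s^3\sum_{i=1}^kw_iK(u_s,v_s^i),\\
\cE(\theta,\tau)&:=\sum_{i=1}^kw_iW_\tau(v^i)+\sum_{s=1}^da_s^3\sum_{i,j=1}^kw_iw_jK(v_s^i,v_s^j).
\end{align*}
When the weights are positive, we have $\Gamma\ge W_\tau$ on $X$.

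\medskip

In both problems, with the time denoted by $t$, the \emph{contact equations} are
\begin{equation}\label{e.contact}
\Gamma(v^i;\theta,t)=0\quad\text{and}\quad\nabla\Gamma(v^i;\theta,t)=0,\qquad1\le i\le k,
\end{equation}
where $\nabla$ acts on the first argument. These are $k(d+1)$ equations in the $k(d+1)$ unknowns $\theta$. Their left sides, as well as $\cE$, are real-analytic in $(\theta,t)$. Indeed, the order of the points $v_s^i$ is fixed on $\Theta_k$, and it suffices to split the integrals at these points.

A solution $\theta$ of \eqref{e.contact} is \emph{regular} if the Jacobian matrix of the system with respect to $\theta$ is invertible. It is \emph{strict} if the weights $w_i$ are positive, $\Gamma>0$ on $X\setminus\{0,v^1,\ldots,v^k\}$, and $\nabla^2\Gamma$ is positive definite at $0,v^1,\ldots,v^k$. In the Crisanti--Sommers problem, strictness also requires that $\sum_iw_i<1$.

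\begin{definition}[Staircase]
A problem has a \emph{staircase} at the times $t_0<\cdots<t_m$ if there are continuous maps $\theta_k:[t_0,t_m]\to\Theta_k$, for $0\le k\le m$, such that
\begin{enumerate}
\item[(S1)] $\theta_k(t)$ is a regular solution of \eqref{e.contact} for every $k$ and every $t\in[t_0,t_m]$;
\item[(S2)] $\theta_k(t_k)$ is strict at time $t_k$, for every $k$;
\item[(S3)] $\cE(\theta_k(t_k),t_k)<\cE(\theta_{k-1}(t_k),t_k)$ for every $k\ge1$.
\end{enumerate}
\end{definition}

\subsection{Perturbation of a staircase}

We use the implicit function theorem in the following standard form. Suppose that an analytic system depends on a time and on a parameter, and that for one value of the parameter, it has a continuous branch of regular solutions over a compact interval of times. Then for nearby values of the parameter, it has a branch of regular solutions over a fixed neighborhood of this interval, which extends the given branch and is jointly analytic in the time and the parameter. This will take care of (S1). For (S2), we use the next lemma.

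\begin{lemma}[Persistence of positivity]\label{l.positive}
Let $X'\subseteq\R^d$ be compact, let $A\subseteq X'$ be finite, and let $g_j\to g$ in $C^2$ on a neighborhood of $X'$. Let $\chi$ be either the zero polynomial, or a polynomial whose gradient does not vanish on its zero set. Write $\Sigma:=\{\chi=0\}$, and let $G_j:=g_j+L_j\chi^2$ with $L_j\to\infty$. Assume that
\begin{enumerate}
\item $A\subseteq\Sigma$, and $g>0$ on $(X'\cap\Sigma)\setminus A$;
\item each $v\in A$ is a critical point of $g|_\Sigma$ with positive definite Hessian (a void condition if $\Sigma$ is finite);
\item for each $v\in A$, there are points $v_j\to v$ with $G_j(v_j)=0$ and $\nabla G_j(v_j)=0$.
\end{enumerate}
Then for large $j$, the function $G_j$ has a positive definite Hessian at each of the points $v_j$, and is positive on the rest of $X'$.
\end{lemma}

\begin{proof}
Near $v\in A$, choose smooth coordinates, with $\chi$ as the last one if $\chi\not\equiv0$. By (2), in these coordinates, the Hessian of $g+L\chi^2$ at $v$ is positive definite for some $L$. For large $j$, the Hessian of $G_j$ in these coordinates is thus positive definite on a fixed open coordinate ball around $v$. By (3) and convexity, $G_j$ is positive on this ball, except at $v_j$. At the critical point $v_j$, the positive definiteness of the Hessian does not depend on the coordinates. The complement in $X'$ of these balls is compact. By (1), the function $g+L'\chi^2$ is positive on it for some $L'$, and therefore so is $G_j$ for large $j$.
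\end{proof}

\begin{lemma}[From staircases to phase transitions]\label{l.transition}
If the Crisanti--Sommers problem of $\xi$ has a staircase at $t_0<\cdots<t_m$, then $\xi$ satisfies the conclusions (1) and (2) of Theorem~\ref{t.cubic}.
\end{lemma}

\begin{proof}
\emph{Step 1: The Parisi measures.}\par
By (S1), each $\theta_k$ extends to an analytic branch of solutions on a neighborhood of $[t_0,t_m]$. For $t$ near $t_k$, the measure $\mu_{\theta_k(t)}$ has positive weights and a totally ordered support, so it belongs to $\cM_d$. By \eqref{e.G.lower}, the function $\Gamma(\cdot\,;\theta_k(t),t)$ is then positive outside a fixed compact subset of $[0,1)^d$. On this subset, we apply Lemma~\ref{l.positive} with $\chi=0$, and we find that $\theta_k(t)$ is strict for $t$ near $t_k$. By Lemma~\ref{l.criterion}, $\mu_{\theta_k(t)}$ is the Parisi measure. This proves (1).

\step{Step 2: The phase transitions.}
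The function $E_k(t):=\cE(\theta_k(t),t)$ is analytic on a neighborhood of $[t_0,t_m]$, and it coincides with $2F_\xi$ near $t_k$. If $F_\xi$ were analytic on $(t_{k-1},t_k)$, then $2F_\xi$ would be equal to $E_{k-1}$ on this whole interval. Letting $t\to t_k$ would give $E_{k-1}(t_k)=E_k(t_k)$, in contradiction with (S3).
\end{proof}

\section{A staircase in one variable}\label{s.one}

From now on, we fix $n\ge2$ and $m:=2^n-1$. The goal of this section is to construct a staircase for a reduced problem with $d=1$. For $0\le i\le m$, we set
\begin{equation*}
\varphi_i:=\frac{(2i+1)\pi}{2^{n+1}},\qquad\rho_i:=2\cos\varphi_0-2\cos\varphi_i,\qquad\omega_i:=\sin\varphi_i,
\end{equation*}
so that $0=\rho_0<\cdots<\rho_m$ and $\omega_i>0$. We define polynomials by
\begin{equation}\label{e.cheb}
p_0(u):=u-2\cos\varphi_0,\qquad p_{j+1}:=p_j^2-2,\qquad Y:=p_n.
\end{equation}
If $p_0(u)=-2\cos\varphi$, then $p_j(u)=2\cos(2^j\varphi)$ for $j\ge1$. The polynomial $Y$ has degree $2^n$, so its zeros are exactly $\rho_0,\ldots,\rho_m$, and they are simple. The next identity will let a potential of low complexity produce the prescribed weights $\omega_i$ at all these points.

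\begin{lemma}[A summation formula]\label{l.sum}
There is a polynomial $S$ of degree at most four such that
\begin{equation*}
S(\rho_i)=\sum_{j=1}^m\omega_j(\rho_i-\rho_j)_+^3,\qquad0\le i\le m.
\end{equation*}
\end{lemma}

\begin{proof}
For $1\le l\le4$, we have $0<l\pi/2^{n+1}\le\pi/2$, and
\begin{equation*}
\sin(l\varphi_{j-1})+\sin(l\varphi_j)=\cot\Big(\frac{l\pi}{2^{n+1}}\Big)\big(\cos(l\varphi_{j-1})-\cos(l\varphi_j)\big).
\end{equation*}
The sum of this quantity over $1\le j\le i$ telescopes, and is a polynomial of degree at most $l$ in $\rho_i$. For $0\le e\le3$, the quantity $\omega_j\rho_j^e$ is a linear combination of $\sin(\varphi_j),\ldots,\sin((e+1)\varphi_j)$, with coefficients that do not depend on $j$. Hence $\sum_{j=1}^i(\omega_{j-1}\rho_{j-1}^e+\omega_j\rho_j^e)$ is a polynomial of degree at most $e+1$ in $\rho_i$. Expanding the cubes, we deduce that
\begin{equation*}
\sum_{j=1}^i\big(\omega_{j-1}(\rho_i-\rho_{j-1})^3+\omega_j(\rho_i-\rho_j)^3\big)=\omega_0\rho_i^3+2\sum_{j=1}^m\omega_j(\rho_i-\rho_j)_+^3
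\end{equation*}
is a polynomial of degree at most four in $\rho_i$.
\end{proof}

We set $\Omega:=1+\sum_{j=1}^m\omega_j$, and
\begin{equation}\label{e.V}
V(u):=\frac13\Big(\Omega u^3-S(u)+\frac{S'(0)}{Y'(0)}Y(u)\Big),\qquad\tau_k:=\rho_k+\sum_{j=1}^m\omega_j\min(\rho_j,\rho_k).
\end{equation}
We have $V(0)=V'(0)=0$ and $0=\tau_0<\cdots<\tau_m$.

\begin{proposition}[Staircase in one variable]\label{p.one}
Let $U$ be a nonnegative polynomial on $\R$ with $U(0)=0$. For every sufficiently large $L$, the reduced problem of $(V+LY^2+U/L,\,1)$ has a staircase at $\tau_0<\cdots<\tau_m$.
\end{proposition}

\begin{proof}
\emph{Step 1: The branches.}\par
Fix $k$, and write $\Gamma=\Gamma^\circ+LY^2$. We look for solutions of the form $v^i=\rho_i+\eta_i/L$. The quantity $LY(\rho_i+\eta_i/L)$ is a polynomial in $(\eta_i,1/L)$, equal to $Y'(\rho_i)\eta_i$ at $1/L=0$. In the unknowns $(w,\eta)$, the contact equations therefore extend analytically to $1/L=0$, where they read
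\begin{equation}\label{e.limit.one}
V(\rho_i)-\tau\rho_i^2+2\sum_{j=1}^kK(\rho_i,\rho_j)w_j=0,\qquad(\Gamma^\circ)'(\rho_i)+2Y'(\rho_i)^2\eta_i=0,\qquad1\le i\le k.
\end{equation}
The first group of equations is a linear system in $w$ with a positive definite matrix. In the second group, $\Gamma^\circ$ does not depend on $\eta$, and $Y'(\rho_i)\ne0$. Hence \eqref{e.limit.one} has a unique solution for each $\tau$, which is regular and continuous in $\tau$. The implicit function theorem gives (S1) for large $L$.

\step{Step 2: Strictness.}
For $k\ge1$, consider the positive weights
\begin{equation}\label{e.weights}
w_j=\omega_j\quad(1\le j<k),\qquad w_k=1+\sum_{j=k}^m\omega_j.
\end{equation}
They satisfy $\sum_jw_j=\Omega$ and $\sum_jw_j\rho_j=\tau_k$. With these weights, at $1/L=0$ and $\tau=\tau_k$, the formulas \eqref{e.K} and \eqref{e.V} and Lemma~\ref{l.sum} give, for $0\le i\le m$,
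\begin{align*}
3\Gamma^\circ(\rho_i)&=\sum_{j=1}^kw_j(\rho_i-\rho_j)_+^3-S(\rho_i)\\
&=(\rho_i-\rho_k)_+^3+\sum_{j=k+1}^m\omega_j\big((\rho_i-\rho_k)_+^3-(\rho_i-\rho_j)_+^3\big).
\end{align*}
The last expression is also valid for $k=0$, in which case $\Gamma^\circ=V$. It vanishes for $i\le k$, so \eqref{e.weights} is the solution of \eqref{e.limit.one} at $\tau_k$. It is positive for $i>k$.

For large $L$, the weights of $\theta_k(\tau_k)$ are thus positive, and $\Gamma(u)\ge V(u)+Y(u)^2-\tau_ku^2$ on $\R_+$. Since $Y^2$ has a larger degree than the other terms, this is positive outside a compact set that does not depend on $L$. On this set, Lemma~\ref{l.positive} with $\chi=Y$ and $A=\{\rho_0,\ldots,\rho_k\}$ yields (S2).

\step{Step 3: The energies.}
Along each branch, we have $LY(v^i)^2=O(1/L)$. By \eqref{e.limit.one}, as $L\to\infty$, the energy $\cE(\theta_k(\tau),\tau)$ converges to
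\begin{equation*}
\min_{w\in\R^k}\Big\{\sum_{i=1}^kw_i\big(V(\rho_i)-\tau\rho_i^2\big)+\sum_{i,j=1}^kw_iw_jK(\rho_i,\rho_j)\Big\}.
\end{equation*}
The limit of $\cE(\theta_{k-1}(\tau),\tau)$ is the minimum of the same strictly convex function under the constraint $w_k=0$. At $\tau=\tau_k$, the unconstrained minimizer \eqref{e.weights} violates this constraint. This proves (S3) for large $L$.
\end{proof}

\section{Reduction of the degree}\label{s.degree}

The potential of Proposition~\ref{p.one} has degree at least $2^{n+1}$. We now replace it by a potential of the form \eqref{e.W}. We say that a polynomial is \emph{allowed} if it only has terms of degrees two and three, and if every monomial involving at least two distinct variables has a nonnegative coefficient.

\begin{proposition}[Staircase for a quartic potential]\label{p.quartic}
Let $d:=10n+2$. There is an allowed polynomial $P$ on $\R^d$, with at most $7d$ monomials, such that the reduced problem of $(\frac14\sum_su_s^4-P,\,\one)$ has a staircase at some $m+1$ times.
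\end{proposition}

The proof combines an algebraic lemma, which says what each variable should compute, with an analytic lemma, which lets us add the variables one at a time.

\subsection{Computing the potential}

\begin{lemma}[The auxiliary polynomials]\label{l.ladder}
Let $d:=10n+2$. There are nonzero polynomials $Z_1,\ldots,Z_d$ in one variable, with nonnegative coefficients and no constant term, such that $Z_1(u)=u$, $Z_2(u)=u^2$, and the following holds.
\begin{enumerate}
\item For $s\ge2$, we have $Z_s=Q_s(Z_1,\ldots,Z_{s-1})$, where $Q_s$ has degree at most two, nonnegative coefficients, no constant term, and at most five monomials.
\item For $s\ge2$, we have $Z_s^2=R_s(Z_1,\ldots,Z_{s-1})$, where $R_s$ is either $u_j^4$ for some $j<s$, or a linear combination of the $u_j^2$ and $u_j^3$ with $j<s$. Moreover, $R_2=u_1^4$.
\item The polynomials $V$ and $Y^2$ are linear combinations of the $Z_s^2$ and $Z_s^3$, $1\le s\le d$.
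\end{enumerate}
\end{lemma}

\begin{proof}
Recall \eqref{e.cheb}, and set $c_j:=p_j(0)\in[-2,2]$ and $q_j:=p_j-c_j$. We have
\begin{equation}\label{e.q}
q_0=u,\qquad q_{j+1}=q_j^2+2c_jq_j,\qquad q_n=Y.
\end{equation}
We define $f_0:=2u$, $g_0:=u$, and
\begin{equation}\label{e.fg}
\begin{aligned}
f_{j+1}&:=f_j^2+g_j^2+(2+c_j)f_j+(2-c_j)g_j,\\
g_{j+1}&:=2f_jg_j+(2-c_j)f_j+(2+c_j)g_j.
\end{aligned}
\end{equation}
These polynomials are nonzero, with nonnegative coefficients and no constant term, and $f_j-g_j=q_j$ by induction. We list the $Z_s$ in successive layers. Layer $0$ consists of $u$ and $u^2$. For $1\le j\le n$, layer $j$ consists of the five polynomials
\begin{equation*}
\ell_{j,i}:=(4-i)f_j+ig_j,\qquad0\le i\le4,
\end{equation*}
followed by their five squares. This makes $10n+2$ polynomials. Since $f_j$ and $g_j$ are positive multiples of members of layer $j$, part (1) follows from \eqref{e.fg}.

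Let $\mathcal V_j$ be the linear span of the squares and cubes of the members of layer $j$. We claim that
\begin{equation}\label{e.span}
f_j^{e}g_j^{e'}\in\mathcal V_j\qquad\text{whenever }2\le e+e'\le4.
\end{equation}
For $j=0$, this holds because $\mathcal V_0$ contains $u^2$, $u^3$ and $(u^2)^2$. For $j\ge1$, the space $\mathcal V_j$ contains $\ell_{j,i}^2$, $\ell_{j,i}^3$ and $(\ell_{j,i}^2)^2$. By the Vandermonde determinant, for $l\le4$, the $l$-th powers of five pairwise non-proportional linear forms in two variables span all the forms of degree $l$. This proves \eqref{e.span}.

By \eqref{e.fg} and \eqref{e.span}, we have $\ell_{j+1,i}^2\in\mathcal V_j$. This gives (2) when $Z_s$ is one of the $\ell_{j+1,i}$. Every other $Z_s$ with $s\ge2$ is the square of an earlier member $Z_{s'}$ of the list, and we take $R_s=u_{s'}^4$.

Finally, \eqref{e.span} gives $q_j^2\in\mathcal V_j$, and in particular $Y^2\in\mathcal V_n$. By \eqref{e.q} and induction, $Y-Y'(0)u$ is a linear combination of $q_0^2,\ldots,q_{n-1}^2$. Since $S(0)=0$, the polynomial $S-S'(0)u$ belongs to $\mathcal V_0$. Part (3) then follows from
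\begin{equation*}
3V=\Omega u^3-\big(S-S'(0)u\big)+\frac{S'(0)}{Y'(0)}\big(Y-Y'(0)u\big).\qedhere
\end{equation*}
\end{proof}

\subsection{Adding one variable}

We write $e_1:=(1,0,\ldots,0)$ in any dimension. In a reduced problem with $a=e_1$, the kernel $K$ and the time $\tau$ only act on the first variable.

\begin{lemma}[Relaxing a constraint]\label{l.relax}
Let $W(u,z)$ be a polynomial on $\R^l\times\R$ that vanishes at the origin together with its gradient, and such that $W(u,z)/(|u|^2+z^2)\to+\infty$ at infinity. Let $Z$ be a nonzero polynomial in one variable, with nonnegative coefficients and $Z(0)=0$. Assume that the reduced problem of $(W(u,Z(u_1)),\,e_1)$ on $\R_+^l$ has a staircase. Then, for all $L>0$ and $a\in\R_+^{l+1}$ with $1/L+|a-e_1|$ sufficiently small, the reduced problem of
\begin{equation*}
\big(W(u,z)+L(z-Z(u_1))^2,\ a\big)
\end{equation*}
has a staircase at the same times.
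\end{lemma}

\begin{proof}
Let $\Gamma^\circ$ be the function $\Gamma$ associated with $(W,a)$, so that the function of the new problem is $\Gamma=\Gamma^\circ+L(z-Z(u_1))^2$. We write the contact points as $(v^i,z^i)$, with
\begin{equation*}
z^i=Z(v_1^i)+\eta_i/L.
\end{equation*}
The polynomial $Z$ is strictly increasing on $\R_+$. When $(v^i)$ stays in a compact set of strictly ordered tuples and $\eta$ stays bounded, we thus have $0<z^1<\cdots<z^k$ for large $L$. After an invertible linear recombination, the contact equations at the $i$-th point are
\begin{equation}\label{e.relax}
\Gamma^\circ+\eta_i^2/L=0,\qquad\nabla_u\Gamma^\circ+Z'(v_1^i)\,\partial_z\Gamma^\circ\,e_1=0,\qquad\partial_z\Gamma^\circ+2\eta_i=0,
\end{equation}
where $\Gamma^\circ$ and its derivatives are evaluated at $(v^i,z^i)$. This system in the unknowns $(w,v,\eta)$ is analytic in all its arguments, including at $1/L=0$.

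At $(1/L,a)=(0,e_1)$, the function $u\mapsto\Gamma^\circ(u,Z(u_1))$ is the function $\Gamma$ of the problem on $\R_+^l$. The first two groups of equations in \eqref{e.relax} are then the contact equations of that problem, and they do not involve $\eta$. The derivative of the third group with respect to $\eta$ is twice the identity. Each of the given branches therefore extends to a branch of regular solutions of \eqref{e.relax}, and the implicit function theorem gives (S1). As $(1/L,a)\to(0,e_1)$, the penalty at the $i$-th point is $\eta_i^2/L\to0$. Hence the energies converge to those of the given staircase, and (S3) holds.

At the $k$-th time $\tau$ of the staircase, the weights of the $k$-th branch remain positive. For $|a-e_1|\le1$, we get $\Gamma\ge W-4|\tau|(|u|^2+z^2)$ on $\R_+^{l+1}$, which is positive outside a fixed compact set. On this set, Lemma~\ref{l.positive} with $\chi=z-Z(u_1)$ gives (S2).
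\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.quartic}]
Let $\mathcal W$ be the set of polynomials on $\R^d$ of the form $\sum_s\kappa_su_s^4-P$, where every $\kappa_s$ is positive and $P$ is allowed. For $W\in\mathcal W$ and $1\le s\le d$, we set
\begin{equation*}
W^{[s]}(u_1,u_{s+1},\ldots,u_d):=W\big(Z_1(u_1),\ldots,Z_s(u_1),u_{s+1},\ldots,u_d\big).
\end{equation*}
In particular, $W^{[1]}=W$. Since $W\ge c|u|^4-C$ for some $c,C>0$, and since $Z_1(u_1)=u_1$, each $W^{[s]}$ satisfies the growth assumption of Lemma~\ref{l.relax}. It also vanishes at the origin together with its gradient.

\step{Step 1: Induction on the number of variables.}
We construct $W_d,\ldots,W_2\in\mathcal W$ such that the reduced problem of $(W_s^{[s]},e_1)$ has a staircase at $\tau_0<\cdots<\tau_m$. Let $L$ be given by Proposition~\ref{p.one} for $U:=\sum_sZ_s^4$. By part (3) of Lemma~\ref{l.ladder}, we can add to $L^{-1}\sum_su_s^4$ a linear combination of the $u_s^2$ and $u_s^3$ so as to obtain $W_d\in\mathcal W$ with $W_d^{[d]}=V+LY^2+U/L$.

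Given $W_s$ with $s\ge2$, and $L_s>0$, we define
\begin{equation}\label{e.induction}
W_{s-1}:=W_s+L_s\big(u_s^2-2u_sQ_s+R_s\big).
\end{equation}
By parts (1) and (2) of Lemma~\ref{l.ladder}, we have $W_{s-1}\in\mathcal W$, and
\begin{equation*}
W_{s-1}^{[s-1]}=W_s^{[s-1]}+L_s\big(u_s-Z_s(u_1)\big)^2.
\end{equation*}
Substituting $u_s=Z_s(u_1)$ in $W_s^{[s-1]}$ gives $W_s^{[s]}$. Lemma~\ref{l.relax} thus applies with $z=u_s$. For $s\ge3$, we use it with $a=e_1$, and we fix a sufficiently large $L_s$.

\step{Step 2: Equalizing the quartic coefficients.}
Consider now \eqref{e.induction} with $s=2$, and let $\kappa_s$ be the coefficient of $u_s^4$ in $W_1$. Since $R_2=u_1^4$, we have $\kappa_1\to\infty$ as $L_2\to\infty$, while $\kappa_2,\ldots,\kappa_d$ do not depend on $L_2$. The vector with coordinates $a_s:=(\kappa_s/\kappa_1)^{1/4}$ therefore tends to $e_1$. By Lemma~\ref{l.relax}, the reduced problem of $(W_1,a)$ has a staircase for large $L_2$.

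We define $W$ by $W(a_1u_1,\ldots,a_du_d)=W_1(u)/(4\kappa_1)$. Then $W=\frac14\sum_su_s^4-P$, with $P$ allowed. We multiply the $s$-th coordinate of all points by $a_s$, and we divide the weights and the time by $4\kappa_1$. Since $K$ is homogeneous of degree three, this transforms the reduced problem of $(W_1,a)$ into that of $(W,\one)$, with $\Gamma$ divided by $4\kappa_1$ and $\cE$ by $(4\kappa_1)^2$. Staircases are preserved by this transformation. Finally, the monomials of $P$ are among the $u_s^2$, the $u_s^3$ and those of the $u_sQ_s$, so there are at most $7d$ of them.
\end{proof}

\section{Cubic models close to a balanced model}\label{s.cubic}

We now show that the reduced problem is the limit of the Crisanti--Sommers problem of $\xi_\eps$ near $t=1$. Let $d$ and $P$ be as in Proposition~\ref{p.quartic}, let $\tau_0'<\cdots<\tau_m'$ be the times of the staircase, and let $P_2$ and $P_3$ be the homogeneous parts of $P$. The perturbation in \eqref{e.xi.eps} is then $\eps^4P(x/\eps)$. Since $P$ is allowed, $\xi_\eps$ has nonnegative coefficients for small $\eps>0$. By Lemma~\ref{l.transition}, Theorem~\ref{t.cubic} is a consequence of the next statement.

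\begin{proposition}[Staircase for $\xi_\eps$]\label{p.cubic}
For every sufficiently small $\eps>0$, the Crisanti--Sommers problem of $\xi_\eps$ has a staircase at the times $t_k:=1+2\eps^2\tau_k'$.
\end{proposition}

\begin{proof}
We write $\Gamma$ and $\cE$ for the reduced problem of $(\frac14\sum_su_s^4-P,\one)$. Given $\theta\in\Theta_k$ and $\tau\in\R$, we set $t:=1+2\eps^2\tau$ and $\mu:=\mu_{\eps\theta}$, so that $\mu$ puts the mass $\eps w_i$ at the point $\eps v^i$. We have
\begin{equation*}
D_{\mu,s}(\eps r)=1-\eps r-\eps^2\gamma_s(r),\qquad\text{where }\gamma_s(r):=\sum_{i=1}^kw_i(v_s^i-r)_+.
\end{equation*}
In particular, $\mu$ is admissible for small $\eps$, locally uniformly in $\theta$.

\step{Step 1: The branches.}
The function
\begin{equation*}
\Lambda(r,\gamma,\eps):=\eps^{-2}\big((1-\eps r-\eps^2\gamma)^{-2}-1-2\eps r\big)
\end{equation*}
extends analytically to $\eps=0$, where it is equal to $3r^2+2\gamma$. Using that $\int_0^x(x-r)(1+2r)\,\d r=x^2/2+x^3/3$, we find
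\begin{equation}\label{e.scaling}
\eps^{-4}G_{t\xi_\eps,\mu}(\eps u)=\sum_{s=1}^d\int_0^{u_s}(u_s-r)\Lambda(r,\gamma_s(r),\eps)\,\d r-P(u)-2\tau\eps^{-2}\xi_\eps(\eps u).
\end{equation}
The quantity $2\eps^{-2}\xi_\eps(\eps u)$ is a polynomial in $(u,\eps)$, equal to $|u|^2$ at $\eps=0$. At $\eps=0$, the right side of \eqref{e.scaling} is therefore $\Gamma(u;\theta,\tau)$. As a function of $u$ in a bounded set, it depends continuously on $(\theta,\tau,\eps)$ in the $C^2$ norm. Splitting the integrals at the points $v^i_s$, we also see that the contact equations, written in the unknown $\theta$ for the function \eqref{e.scaling}, extend analytically to $\eps=0$, where they are those of the reduced problem. The implicit function theorem gives (S1).

\step{Step 2: Strictness.}
On the $k$-th branch at $\tau=\tau_k'$, and for small $\eps$, the measure $\mu$ gives a positive mass to each of its $k+1$ atoms, and $0<t\le2$. For $\eps u\in[0,1)^d$, the bound \eqref{e.G.lower} gives
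\begin{equation*}
\eps^{-4}G_{t\xi_\eps,\mu}(\eps u)\ge\frac14\sum_{s=1}^du_s^4-2|P(u)|-2|\tau||u|^2.
\end{equation*}
This is positive outside a compact set that does not depend on $\eps$. On this set, Lemma~\ref{l.positive} with $\chi=0$ gives (S2).

\step{Step 3: The energies.}
We compare $\mu$ with $\delta_0$ by means of \eqref{e.identity}. Since $\cC_{t\xi_\eps}(\delta_0)=t\xi_\eps(\one)$, we get
\begin{equation*}
\eps^{-5}\big(\cC_{t\xi_\eps}(\mu)-t\xi_\eps(\one)\big)=\sum_{i=1}^kw_i\,\eps^{-4}G_{t\xi_\eps,\delta_0}(\eps v^i)+(1+O(\eps))\sum_{s=1}^d\int_0^\infty\gamma_s(r)^2\,\d r.
\end{equation*}
By \eqref{e.scaling} with $k=0$, the right side converges to $\cE(\theta,\tau)$, locally uniformly in $(\theta,\tau)$. The term $t\xi_\eps(\one)$ is common to all the branches, so (S3) is inherited from the reduced problem.
\end{proof}

\begin{remark}[Stability]
The coefficients of $P$ can be treated as further parameters in this proof. The covariance functions of degree three on $\R^d$ that satisfy the conclusions of Theorem~\ref{t.cubic} therefore form a set with nonempty interior.
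\end{remark}

\section{Proof of the main result}\label{s.main}

Two operations lead from $\xi_\eps$ to a trilinear model. We first make the covariance function homogeneous, at the cost of one species, and we then polarize it.

\subsection{Removing the quadratic terms}

The new species is a pure $3$-spin model at very low temperature. With high probability its overlap $y$ is close to $1$, so that a quadratic monomial can be multiplied by $y$ with little effect.

\begin{proposition}[A homogeneous model]\label{p.hom}
Let $\xi=\xi_2+\xi_3$ be a covariance function on $\R^d$, where $\xi_2\ne0$ and $\xi_3$ are homogeneous of degrees two and three. Assume that its Crisanti--Sommers problem has a staircase at $t_0<\cdots<t_m$. For every sufficiently small $\delta>0$, the covariance function
\begin{equation*}
\widehat\xi(y,x):=\delta^{-2}y^3+y\,\xi_2(x)+\xi_3(x)
\end{equation*}
is $(k+1)$-RSB at every $t$ near $t_k$, for $0\le k\le m$, and has a phase transition in each interval $(t_{k-1},t_k)$.
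\end{proposition}

\begin{proof}
\emph{Step 1: The pure $3$-spin profile.}\par
We recall the one-step solution of \cite{CS}. The function $z\mapsto((1+z)\log(1+z)-z)/z^2$ tends to $\frac12$ at $0$ and to $0$ at infinity. We fix $z>0$ at which it is equal to $\frac13$, and we set
\begin{equation*}
h(q):=\int_0^q\frac{3(1+z)(q-r)}{(1+z-zr)^2}\,\d r-q^3,\qquad q\in[0,1].
\end{equation*}
A direct computation shows that $h$ and $h'$ vanish at $0$ and at $1$. By Rolle's theorem, $h''$ has two zeros in $(0,1)$. Being strictly convex, it has no other zero, and it is positive at $0$ and $1$. By Rolle's theorem again, $h$ does not vanish in $(0,1)$. Therefore,
\begin{equation*}
h\ge0\quad\text{on }[0,1],\qquad\text{and}\qquad b:=h''(1)=3(1+z)-6>0.
\end{equation*}

\step{Step 2: The candidate measure.}
Let $\theta\in\Theta_k$ be such that $\mu_\theta$ is admissible, let $0<\zeta_1<\cdots<\zeta_k$, and let $t>0$. For small $\delta$, we define $y_0$ near $1$ by
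\begin{equation}\label{e.y0}
1-y_0-\delta^2\sum_{i=1}^kw_i\zeta_i=\delta\ell,\qquad\text{where }\ell:=\big(3t(1+z)y_0\big)^{-1/2}.
\end{equation}
The number $y_0$ is an analytic function of $(\theta,\zeta,t,\delta)$ near $\delta=0$, and
\begin{equation}\label{e.y0.exp}
y_0=1-\delta\big(3t(1+z)\big)^{-1/2}+O(\delta^2),
\end{equation}
locally uniformly in the other parameters. We set $y_i:=y_0+\delta^2\zeta_i$, which is less than $1$ for small $\delta>0$, and $\alpha:=\delta\ell z/y_0$. Let $\widehat\mu$ be the signed measure that puts the mass $\alpha$ at $(0,0)$, the mass $1-\alpha-\sum_iw_i$ at $(y_0,0)$, and the mass $w_i$ at $(y_i,v^i)$ for $1\le i\le k$.

The marginal of $\widehat\mu$ in $x$ is $\mu_\theta$. We denote by $\nu$ its marginal in $y$, by $D_\nu$ the associated function \eqref{e.D}, and by $g$ and $\cC^*$ the first variation at $\nu$ and the functional \eqref{e.C} of the one-species covariance function $t\delta^{-2}y^3$. Writing $\widehat G:=G_{t\widehat\xi,\widehat\mu}$ and $G:=G_{t\xi,\mu_\theta}$, we have
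\begin{align}
\widehat G(y,x)&=g(y)+G(x)+t(1-y)\xi_2(x),\label{e.Ghat}\\
\cC_{t\widehat\xi}(\widehat\mu)&=\cC^*(\nu)+\cC_{t\xi}(\mu_\theta)+t\sum_{i=1}^kw_i(1-y_i)\xi_2(v^i).\label{e.Chat}
\end{align}
By \eqref{e.y0}, for $q\in[0,1]$ and $0\le r<\delta^{-2}(1-y_0)$,
\begin{equation}\label{e.Dnu}
D_\nu(y_0q)=\delta\ell(1+z-zq),\qquad D_\nu(y_0+\delta^2r)=\delta\ell-\delta^2\Big(r-\sum_{i=1}^kw_i\min(r,\zeta_i)\Big).
\end{equation}
In particular, $\widehat\mu$ is admissible for small $\delta>0$. We deduce that
\begin{gather}
g(y_0q)=t\delta^{-2}y_0^3\,h(q),\label{e.g.left}\\
\delta^2g''(y_0+\delta^2r)=\Big(\ell-\delta r+\delta\sum_{i=1}^kw_i\min(r,\zeta_i)\Big)^{-2}-6t(y_0+\delta^2r).\label{e.g.right}
\end{gather}
By \eqref{e.g.left}, the function $\widehat G$ and its gradient vanish at $(0,0)$ and at $(y_0,0)$.

\step{Step 3: The branches.}
At $\delta=0$, the right side of \eqref{e.g.right} is equal to $tb$. We integrate it over $r\in[0,\zeta_i]$, using that $g(y_0)=g'(y_0)=0$. This shows that $g(y_i)$ and $g'(y_i)$ extend analytically to $\delta=0$, with the values $0$ and $tb\zeta_i$. By \eqref{e.Ghat}, the equations
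\begin{equation*}
\widehat G(y_i,v^i)=0,\qquad\nabla\widehat G(y_i,v^i)=0,\qquad1\le i\le k,
\end{equation*}
in the unknowns $(\theta,\zeta)$ thus extend analytically to $\delta=0$, where they become
\begin{equation*}
G(v^i)=0,\qquad\nabla G(v^i)=0,\qquad tb\zeta_i=t\xi_2(v^i).
\end{equation*}
A regular solution of this triangular system is given by $\theta=\theta_k(t)$ and $\zeta_i=\xi_2(v^i)/b$. It satisfies $0<\zeta_1<\cdots<\zeta_k$, since $\xi_2$ is nonzero with nonnegative coefficients. For small $\delta>0$, the implicit function theorem provides measures $\widehat\mu_k(t)$, at whose atoms $\widehat G$ and $\nabla\widehat G$ vanish. Moreover,
\begin{equation*}
\widehat E_k(t):=\cC_{t\widehat\xi}\big(\widehat\mu_k(t)\big)
\end{equation*}
is analytic on a neighborhood of $[t_0,t_m]$.

\step{Step 4: Optimality.}
Let $(t,\delta)$ be close to $(t_k,0)$, with $\delta>0$. Then $\widehat\mu_k(t)$ is a monotone probability measure with $k+2$ atoms. We show that $\widehat G\ge0$. By Lemma~\ref{l.criterion}, this implies that $\widehat\mu_k(t)$ is the Parisi measure, and that $2F_{\widehat\xi}(t)=\widehat E_k(t)$.

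For $y\le y_0$, the formulas \eqref{e.Ghat} and \eqref{e.g.left} give $\widehat G(y,x)\ge\widehat G(y_0,x)$. It thus suffices to consider $y\in[y_0,1)$. On this interval, $D_\nu\le\delta\ell$, so that
\begin{equation*}
g''(y)\ge\delta^{-2}\big(3t(1+z)y_0-6t\big)\ge\tfrac12\,tb\,\delta^{-2},
\end{equation*}
and in particular $g\ge0$. Since $\theta_k(t_k)$ is strict, we can fix convex neighborhoods $B_0,\ldots,B_k$ in $[0,1)^d$ of the atoms of $\mu_{\theta_k(t_k)}$ such that, for all $(t,\delta)$ close to $(t_k,0)$, the Hessian of $G$ is uniformly positive definite on each $B_i$, and $G>0$ outside their union. For the last point, we use \eqref{e.G.lower} and compactness. If $x$ lies in none of the $B_i$, then $\widehat G(y,x)\ge G(x)>0$.

On the convex set $[y_0,1)\times B_i$, the Hessian of $\widehat G$ is
\begin{equation*}
\begin{pmatrix}g''(y)&-t\nabla\xi_2(x)^{\mathsf T}\\-t\nabla\xi_2(x)&\nabla^2G(x)+O(\delta)\end{pmatrix},
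\end{equation*}
which is positive definite for small $\delta$. This set contains an atom of $\widehat\mu_k(t)$, where $\widehat G$ and its gradient vanish. Hence $\widehat G\ge0$ on it as well.

\step{Step 5: The energies.}
Fix $k\ge1$ and $t=t_k$. Let $\nu$ and $\nu'$ be the marginals in $y$ of $\widehat\mu_k(t)$ and $\widehat\mu_{k-1}(t)$. Their total variations are bounded as $\delta\to0$. By \eqref{e.y0.exp}, their nonzero atoms lie in a common interval of length $O(\delta^2)$, and their masses at $0$ differ by $O(\delta^2)$. It follows that $|D_\nu-D_{\nu'}|=O(\delta^2)$ uniformly. These two functions agree beyond the largest atom, and by \eqref{e.Dnu} they are bounded below by a multiple of $\delta$ up to this atom. The function $g$ associated with $\nu$ vanishes at $0$. By \eqref{e.g.left} and \eqref{e.g.right}, it is $O(\delta^2)$ at all the other atoms of $\nu$ and $\nu'$. The identity \eqref{e.identity} therefore gives
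\begin{equation*}
\cC^*(\nu')-\cC^*(\nu)=O(\delta^2)+O(\delta^4/\delta^3)=O(\delta).
\end{equation*}
The last term in \eqref{e.Chat} is $O(\delta)$ too. By (S3),
\begin{equation*}
\lim_{\delta\to0}\big(\widehat E_{k-1}(t_k)-\widehat E_k(t_k)\big)=\cE(\theta_{k-1}(t_k),t_k)-\cE(\theta_k(t_k),t_k)>0.
\end{equation*}
For small $\delta$, the argument of Step~2 of the proof of Lemma~\ref{l.transition}, applied to the functions $\widehat E_k$, gives a phase transition in $(t_{k-1},t_k)$.
\end{proof}

\subsection{Polarization}

The last lemma is a reduction by symmetry, in the spirit of \cite{Issa,BS2} and of \cite[Section~7]{CM}.

\begin{lemma}[Polarization]\label{l.polar}
Let $\xi(x)=\sum_{a,b,c\le l}T_{abc}x_ax_bx_c$, where $T$ is symmetric with nonnegative entries, and let
\begin{equation*}
\widetilde\xi(x,x',x''):=3\sum_{a,b,c\le l}T_{abc}\,x_ax'_bx''_c.
\end{equation*}
We have $F_{\widetilde\xi}=3F_\xi$. If $\xi$ is $k$-RSB at $t$, then so is $\widetilde\xi$.
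\end{lemma}

\begin{proof}
Let $(X^1,X^2,X^3)$ have law $\widetilde\mu\in\cM_{3l}$, and let $\pi$ be an independent uniform permutation of $\{1,2,3\}$. The law of $X_a^{\pi(j)}$ does not depend on $j$. Let $\mu\in\cM_l$ be the monotone measure with these laws as marginals. For nonnegative random variables $U_1,U_2,U_3$,
\begin{equation*}
\E[U_1U_2U_3]=\int_{\R_+^3}\mathbb P(U_j>r_j\text{ for all }j)\,\d r\le\int_{\R_+^3}\min_j\mathbb P(U_j>r_j)\,\d r,
\end{equation*}
with equality when their joint law is monotone. By the symmetry of $T$,
\begin{equation*}
\int\widetilde\xi\,\d\widetilde\mu=3\sum_{a,b,c}T_{abc}\,\E\big[X_a^{\pi(1)}X_b^{\pi(2)}X_c^{\pi(3)}\big]\le3\int\xi\,\d\mu.
\end{equation*}
Moreover, $D_{\mu,a}$ is the average of the three functions \eqref{e.D} associated with $X_a^1$, $X_a^2$ and $X_a^3$. The strict convexity of $D\mapsto1/D$ gives $\cC_{t\widetilde\xi}(\widetilde\mu)\ge3\cC_{t\xi}(\mu)$, and equality forces $X_a^1$, $X_a^2$ and $X_a^3$ to have the same law for every $a$. Since $\widetilde\mu$ is monotone, it is then the image of $\mu$ by $x\mapsto(x,x,x)$. Conversely, equality holds for the image of any $\mu\in\cM_l$ by this map. Both assertions follow from \eqref{e.CS}.
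\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t.main}]
We fix a small $\eps>0$. By Propositions~\ref{p.quartic} and~\ref{p.cubic}, the covariance function $\xi_\eps$ has $d=10n+2$ species, at most $7d$ monomials and a nonzero quadratic part, and its Crisanti--Sommers problem has a staircase at $m+1$ times. Proposition~\ref{p.hom} turns it into a homogeneous cubic covariance function, with $10n+3$ species and at most $7d+1$ monomials, that satisfies the conclusions (1) and (2) of the theorem. By Lemma~\ref{l.polar}, its polarization satisfies them as well. This polarization is trilinear, with $30n+9$ species and at most $6(7d+1)$ nonzero coefficients.
\end{proof}

\end{document}
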